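\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=32mm]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\id}{\mathrm{id}}

\title{Turing Computation with Finite Networks of\\
Spiking Conductance-Based Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that finite networks of spiking neurons of Hodgkin--Huxley type
simulate any Turing Machine with polynomial slowdown. The result holds for
every smooth neuron model that fires periodically, whose rate responds to
applied current, and whose response to a synapse depends on timing. The neurons
are identical up to their applied currents. One type of synapse suffices, and
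the coupling can be arbitrarily weak. Every neuron keeps firing at nearly its
natural rate, and the unbounded tape is held in the relative timing of the
spikes. The computation runs along a homoclinic orbit, whose successive returns
perform the steps of a Nonlinear Dynamical Automaton with increasing precision.
Only finitely many conditions on the weights and currents are needed, and a
fixed point argument shows that they can be met exactly.
\end{abstract}

\section{Introduction}

Recurrent networks of piecewise-linear units simulate Turing
Machines~\cite{SS}. Carmantini, beim Graben, Desroches and Rodrigues~\cite{CGDR}
made this simulation transparent by passing through Nonlinear Dynamical Automata
(NDAs), the piecewise affine maps that act on G\"odel codes of machine
configurations~\cite{Moore}. They asked for a continuous-time version that could
address the computational power of more realistic neuron models, and suggested
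heteroclinic and slow-fast dynamics as tools. The present work carries out this
programme for the standard biophysical models of spiking neurons.

The obstacle is exactness. A finite network with bounded state can hold an
unbounded tape only in ever finer digits of that state, and a fixed error in its
operations eventually destroys them. Piecewise-linear units perform these
operations exactly. A Hodgkin--Huxley neuron has no linear range, no sharp
threshold and no reset, and the usual reductions to rate or phase models leave a
fixed error.

The closest earlier results avoid this obstacle. Maass~\cite{Maass} simulated
Turing Machines with formal spiking neurons, assuming that their response
functions have exactly linear segments. Cabessa and Tchaptchet~\cite{CT} built
finite automata from Hodgkin--Huxley neurons, and heteroclinic switching between
spike patterns has been used for finite-state computation~\cite{NT}.
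Universality with smooth dynamics is known for discrete-time sigmoidal
networks~\cite{KS}, for polynomial equations on unbounded and compact
spaces~\cite{GCB,CMP}, for diffeomorphisms of the disc~\cite{CR}, and for
reaction--diffusion systems~\cite{CRu}. Apart from~\cite{KS}, these works design
the nonlinearity for the purpose. Here the neuron and the synapse are given, and
only conductances and applied currents may be chosen. We know of no earlier
universality theorem for finite networks of conductance-based spiking neurons.

Several ingredients come from elsewhere. Computing by alternately opening gates
goes back to Branicky~\cite{Branicky}. That rescaled returns near a degenerate
homoclinic tangency approach polynomial maps is due to Gonchenko, Shilnikov and
Turaev~\cite{GST}, and chains of ever longer returns appear in Colli and
Vargas~\cite{CV}. We also use Sternberg's linearization~\cite{Sternberg}, phase
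reduction~\cite{HI}, and the approximation of vector fields by fast hidden
units, as in~\cite{FN}. The main new step makes approximation sufficient. We
reduce exact, efficient universality to finitely many conditions on Taylor
coefficients, which any sufficiently good approximating family must satisfy
somewhere.

\section{Methods}

The construction has three stages. An NDA is first simulated by a polynomial map
that tolerates exponentially decaying errors. This map is then obtained from the
returns along a homoclinic orbit of a diffeomorphism. Finally, such a
diffeomorphism is realized by a spiking network. Throughout, $|\cdot|$ is the
maximum norm on real vectors.

\subsection{Turing Machines and Nonlinear Dynamical Automata}\label{sec:nda}

Fix a deterministic one-tape machine $\cM$, whose halting states are accepting
or rejecting. A configuration is a pair of finite words $(\alpha,\beta)$. The
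word $\alpha$ lists the control state and then the symbols to the left of the
head, nearest first. The word $\beta$ lists the scanned symbol and those to its
right. Unlisted cells are blank.

Number the states and symbols by the even integers $2,4,\dots,B-2$, and let
$\psi(d_1\dots d_\ell)=\sum_j d_jB^{-j}$. The G\"odel code of a configuration is
$(\psi(\alpha),\psi(\beta))\in[0,1]^2$.

Group the codes into finitely many \emph{cells} $e$, according to the first two
symbols of $\alpha$ and the first symbol of $\beta$, a missing symbol being a
case of its own. Distinct cells are at distance at least $B^{-2}$. On a cell, a
machine step replaces a fixed prefix of each word by another, and lengthens each
word by at most two. It therefore acts by a diagonal affine map $\Phi^e$, and a
word whose length changes from $\ell$ to $\ell'$ has slope $B^{\ell-\ell'}$. On
halting cells we put $\Phi^e=\id$. This is the NDA of $\cM$, with gaps between
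its cells.

\subsection{Neurons and networks}

A neuron has a finite-dimensional state $u$, which includes the variable $s(u)$
describing its synaptic output. A network is a system
\begin{equation}\label{eq:net}
\dot u_i=F(u_i)+I_i\,\mathbf e+\sum_j W_{ij}\,s(u_j)\,J(u_i),\qquad W_{ij}\ge0,
\end{equation}
with $F,J,s$ smooth and $\mathbf e$ a constant vector. Here $I_i$ is the
deviation of the applied current from a base value included in $F$. We make
three assumptions.

\begin{itemize}
\item[(H1)] The equation $\dot u=F(u)$ has an exponentially stable periodic
orbit $\gamma$.
\end{itemize}
Scale time so that the period is $1$. Let $\theta(u)\in\R/\Z$ be the asymptotic
phase, a smooth function near $\gamma$, and let $Z(t)=\nabla\theta(\gamma(t))$
be the phase response curve.
\begin{itemize}
\item[(H2)] The interaction function
$H(\chi)=\int_0^1 Z(t)\cdot J(\gamma(t))\,s(\gamma(t+\chi))\,dt$ is not constant.
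\item[(H3)] The number $\zeta=\int_0^1Z(t)\cdot\mathbf e\,dt$, which is the
derivative of the firing rate with respect to the current, is not zero.
\end{itemize}

The main example is a conductance-based neuron~\cite{HH} with a kinetic
synapse~\cite{DMS}:
\begin{equation}\label{eq:hh}
\begin{gathered}
C\dot V=I-I_{\rm ion}(V,m)+\sum_jW_{ij}s_j\,(E-V),\qquad
\tau_l(V)\dot m_l=m_{l,\infty}(V)-m_l,\\
\dot s=\frac{k_+(1-s)}{1+e^{-(V-V_p)/K_p}}-k_-s,
\end{gathered}
\end{equation}
where $C,\tau_l,k_\pm,K_p>0$. For such neurons (H2) is almost automatic.

\begin{proposition}
Suppose that \eqref{eq:hh} satisfies (H1), and that $V$ attains its maximum once
per cycle. Then (H2) holds for all reversal potentials $E$ but at most one, and
for almost all $(V_p,K_p)$.
\end{proposition}

\begin{proof}
The variable $s$ does not act on its own neuron, so $Z_s=0$ and $Z$ does not
depend on the synapse. If $Z_V$ vanished identically, the adjoint equation would
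give $\dot Z_l=Z_l/\tau_l$. Periodicity would then force $Z=0$, contradicting
$Z\cdot\dot\gamma=1$. Since $V$ is not constant, $Z_V(E-V)$ is constant for at
most one $E$. For any other $E$ it has a nonzero harmonic of some order $p\ge1$,
and (H2) holds if the $p$-th harmonic of $s$ is nonzero too.

That harmonic is real-analytic in $(V_p,K_p)$. As $V_p\to\infty$, its product
with $e^{V_p/K_p}$ tends to $k_+/(k_-+2\pi ip)$ times the $p$-th harmonic of
$e^{V/K_p}$. The latter is nonzero for small $K_p$, because the normalized
function $e^{V/K_p}$ tends to a point mass. So the zero set has measure zero.
\end{proof}

What remains to be known about a given neuron is that it has a stable cycle with
one peak and a rate that varies with the current. For the FitzHugh--Nagumo
relaxation oscillator this is classical~\cite{MR}. For the original
Hodgkin--Huxley parameters it is established numerically~\cite{RM}, and we take
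it as a hypothesis.

\subsection{Invariant manifolds}

Call a compact invariant manifold of a flow or diffeomorphism
\emph{$r$-attracting} if it is $r$-normally hyperbolic and all its normal
directions contract. We use three standard facts~\cite{Fenichel,HPS}.

\begin{itemize}
\item[(F1)] An $r$-attracting manifold persists under $C^r$-small perturbations.
The perturbed manifold is locally unique, is $r$-attracting, and depends
continuously on the system in the $C^r$ topology.
\item[(F2)] There are $C$ and $\varrho<1$ with the following property. A point
at small distance $d$ from the manifold has a companion on the manifold such
that their orbits are within $C\varrho^jd$ of each other at each time $j\ge0$.
\item[(F3)] Consider a smooth system $\dot x=X(x,y)$, $\dot y=\Gamma Y(x,y)$,
with $x$ on a torus. Suppose that $Y$ vanishes on a smooth graph $y=y_0(x)$,
along which the eigenvalues of $\partial_yY$ have negative real parts. Then for
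large $\Gamma$ there is an $r$-attracting invariant graph, which tends to $y_0$
in $C^r$ as $\Gamma\to\infty$.
\end{itemize}

\subsection{Simulation by a spiking network}

Our networks contain two \emph{pacemakers}. These are neurons that receive no
synapses and have periods $1$ and $N/(N+1)$, for an integer $N$. They are
started on their cycles at phase zero, and return there at the times
$0,N,2N,\dots$, which we call \emph{beats}.

\begin{theorem}
Assume (H1)--(H3), and let $\cM$ be a Turing Machine. For every sufficiently
large $N$ there is a network \eqref{eq:net}, of size independent of $N$ and with
$W_{ij},I_i=O(1/N)$, that simulates $\cM$ in the following sense.

There are a polynomial map $\iota$, a constant $C$, and for each input word $w$
a rational vector $z_w$ computable in polynomial time. Start the neurons other
than the pacemakers anywhere within $2^{-C(|w|+1)^2}$ of $\iota(z_w)$. Then:
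\begin{enumerate}
\item[(i)] Every neuron stays near $\gamma$ for all time, with phase velocity
$1+O(1/N)$.
\item[(ii)] For each $t$ up to the halting time, one of the first
$C(|w|+t+1)^4$ beats displays the $t$-th configuration. At that beat a fixed
rational function of the phases returns its G\"odel code, with error below
$B^{-\ell-2}$ for a word of length $\ell$.
\item[(iii)] There are a fixed output neuron and a fixed arc of phases. If $\cM$
does not halt, the phase of this neuron lies in the arc at every beat. If $\cM$
halts after $T$ steps, the phase leaves the arc within $C(|w|+T+1)^4$ beats. It
first leaves on one side if $\cM$ accepts, and on the other if $\cM$ rejects.
\end{enumerate}
\end{theorem}

The accuracy in (ii) determines the configuration. The answer in (iii) is a
shift of one neuron's spike by an amount bounded below independently of the
input.

\section{NDAs to polynomial maps}\label{sec:poly}

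A polynomial can select the branch of an NDA only approximately. We therefore
refine the selection by iteration before using it, and a decelerating clock
allows more time for this at each machine step.

\subsection{The map}

Let $\kappa=2\ln B$ and fix an integer $M\ge4000\kappa$. The clock consists of a
speed $\nu$, a rotor $\omega\in\mathbb C=\R^2$, a floor $\mu$, and four gates
$g_1,\dots,g_4$:
\begin{equation}\label{eq:clock}
\begin{gathered}
\nu\mapsto\nu-M\nu^3,\qquad
\omega\mapsto\omega\,(1+i\nu-\nu^2/2),\qquad
\mu\mapsto\mu\,(1-\kappa\nu),\\
g_j\mapsto g_j\Bigl(1+\frac{a_j-g_j}{4}\Bigr)+\mu,\qquad
a_j=\mathrm{Re}(\omega e^{-i\vartheta_j})-\frac9{10},\qquad
\vartheta_j=\frac{(2j-1)\pi}{4}.
\end{gathered}
\end{equation}

Let $\delta_0$ be $1/200$ divided by the number of cells. By the Weierstrass
theorem, each cell $e$ has a polynomial $\rho_e$ that is within $\delta_0$ of
$1$ on the $B^{-3}$-neighbourhood of $e$, and within $\delta_0$ of $0$ on those
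of the other cells. Let $\epsilon_e$ be $1$ for accepting cells, $-1$ for
rejecting cells, and $0$ otherwise. The remaining variables are selectors $b_e$,
registers $A,A'\in\R^2$, and an output $o$:
\begin{equation}\label{eq:data}
\begin{aligned}
b_e&\mapsto b_e+g_1\,(\rho_e(A)-b_e)+g_2\,(3b_e^2-2b_e^3-b_e),\\
A'&\mapsto A'+g_3\Bigl(\sum_eb_e\Phi^e(A)-A'\Bigr),\\
A&\mapsto A+g_4\,(A'-A),\\
o&\mapsto o^k+3\sum_e\epsilon_eb_e .
\end{aligned}
\end{equation}
Here $k\ge3$ is odd and at least the degree of every other component. This
defines a polynomial map $P:\R^m\to\R^m$ of degree $k$, with last coordinate
$o$. No other component depends on $o$. Adding if necessary a coordinate that is
mapped to $0$, we assume that $m$ is odd.

For an input $w$ put $S=|w|+S_0$ and $n_0=S^2$, where $S_0$ is a large integer.
The starting point $X_w$ has
\[
\nu=\frac1{MS},\qquad \omega=1,\qquad \mu=g_j=B^{-2S},\qquad b_e=o=0,
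\]
and both registers hold the code of the initial configuration.

\subsection{Simulation with decaying errors}

\begin{lemma}\label{lem:poly}
Let $S_0$ be sufficiently large. Suppose that $|X_{n_0}-X_w|\le2^{-n_0}$ and
$|X_{n+1}-P(X_n)|\le2^{-n}$ for $n\ge n_0$. Then:
\begin{enumerate}
\item[(a)] All coordinates except $o$ are bounded by a constant depending only
on $P$.
\item[(b)] There are indices $n(t)=O((S+t)^2)$, with $n(t)\ge(S+t)^2-1$, at
which $A$ holds the code of the $t$-th configuration. The error is at most
$B^{-\ell-3}$ for a word of length $\ell$.
\item[(c)] If $\cM$ does not halt, then $|o|\le1/2$ always. If it accepts after
$T$ steps, then $|o|\le1/2$ up to $n(T)$, $o\ge-1/2$ always, and $o_n>2^{n/2}$
for some $n=O((S+T)^2)$. If it rejects, the same holds for $-o$.
\end{enumerate}
\end{lemma}

\begin{proof}
We write $o(1)$ for quantities that tend to zero as $S_0\to\infty$, uniformly in
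$w$ and $n$.

\emph{The rotor.} Put $\tau=1/(M\nu)$. By induction, each step increases $\tau$
by $\nu+O(\nu^3)$, and increases $\tau^2$ by an amount between $1/M$ and $1$.
Hence $\tau^2-1\le n=O(\tau^2)$. In particular the errors are at most
$2^{1-\tau^2}$, which is negligible against every exponential in $\tau$ and
closes the induction. Since $\sum\nu^3=O(1/S)$, equations \eqref{eq:clock} give
\[
\omega=e^{i(\tau-S)}+o(1),\qquad e^{-2\kappa\tau}\le\mu\le2e^{-\kappa\tau}.
\]
One radian takes $(1+o(1))M\tau$ steps. Let $n(t)$ be the first index with
$\tau\ge S+2\pi t$ for $t\ge1$, and let $n(0)=n_0$.

\emph{The gates.} Let $d_j$ be the angular distance between $\tau-S$ and
$\vartheta_j$, so that $a_j=\cos d_j-0.9+o(1)$. The update of $g_j$ is increasing
on $[0,1/5]$ and keeps $\mu/2\le g_j\le1/5$.

When $d_j\le0.3$ we have $a_j\ge0.05$. The gate then grows by a factor of at
least $1.0075$ per step until it exceeds $1/50$, and stays above that value.
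This takes at most $300\kappa\tau$ steps, which is less than $0.1$ radians.

When $d_j\ge0.5$ we have $a_j\le-0.02$, so the new value of the gate is at most
$0.995\,g_j+3e^{-\kappa\tau}$. It falls to $O(e^{-\kappa\tau})$ within $0.1$
radians and stays there. Consequently
\[
g_j\ge1/50\ \text{ if }d_j\le0.2,\qquad
g_j=O(e^{-\kappa\tau})\ \text{ if }d_j\ge0.6 .
\]

Divide each turn of the rotor into the four quarters $d_j\le\pi/4$. In quarter
$j$, the other three gates and the errors change bounded variables by a total of
$O(\varepsilon)$, where $\varepsilon=\tau e^{-\kappa\tau}$. Moreover the product
of the factors $1-g_j/2$ over the quarter is at most $e^{-\kappa\tau}$.

\emph{One turn.} Suppose that a turn starts with $A$ within $B^{-3}/2$ of a cell
$e$. Up to errors $O(\varepsilon)$, the four quarters act as follows.
\begin{enumerate}
\item Each selector $b_{e'}$ moves along a segment to $\rho_{e'}(A)$.
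\item Each selector converges to $1$ if $e'=e$, and to $0$ otherwise. Indeed,
$b\mapsto3b^2-2b^3$ at least halves the distance to $0$ or $1$ when that
distance is at most $0.1$.
\item The register $A'$ moves along a segment to $\Phi^e(A)$.
\item The register $A$ moves along a segment to $A'$.
\end{enumerate}
All targets are bounded, which proves (a) inductively, and the turn replaces $A$
by $\Phi^e(A)+O(\varepsilon)$.

Weight the error in each coordinate of $A$ by $B^\ell$, where $\ell$ is the
length of the corresponding word. By the slopes in Section~\ref{sec:nda},
$\Phi^e$ preserves this weighted error. Turn $t$ adds
$O(B^{|w|+2t}\,\tau B^{-2\tau})$ to it, where $\tau\ge S+2\pi t-o(1)$. The sum
over all turns is $o(1)$. This maintains the hypothesis on $A$ and proves (b).

\emph{The output.} A selector is at most $2\delta_0$ in absolute value unless it
belongs to the current or the previous cell, and it is always at least
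$-2\delta_0$. Thus $|\sum_e\epsilon_eb_e|\le0.01$ before a halting cell is read,
which keeps $|o|\le1/2$. If an accepting cell is read, the sum stays at least
$-0.01$, so $o\ge-1/2$. From the second quarter of that turn onwards the sum is
at least $0.99$. Then $o$ exceeds $2$, and afterwards is at least cubed at every
step. It passes $2^{n/2}$ after $O(\log n)$ further steps. Rejection is
symmetric, since $k$ is odd.
\end{proof}

\section{Polynomial maps to homoclinic orbits}\label{sec:homo}

\subsection{A model diffeomorphism}

Put $D=2(m+1)$ and write the points of $\R^D$ as $z=(x,y,v)$, with $x\in\R^m$,
$y\in\R$ and $v=(v',v'')\in\R^m\times\R$. Define a linear saddle
\[
L(x,y,v)=\bigl(\lambda x,\ y/2,\ 2^{-(k+2)}v\bigr),\qquad\lambda=2^{k-1},
\]
and a box $\cB=\{|x|\le3/4,\ |y|\le3/2,\ |v|\le3/2\}$. Let $x^*$ be the first
unit vector of $\R^m$, and let $z^*=(x^*,0,0)$. Near $z^*$ define
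\begin{equation}\label{eq:G}
\begin{gathered}
G(x^*+\xi,\,y,\,v)=\bigl(R(\xi,y)+v',\ \ 1+v'',\ \ (\xi,y)\bigr),\\
R(\xi,y)=\lambda^{-1}\Bigl(y^{k-1}x^*+\tfrac12\,y^kP(\xi/y)\Bigr).
\end{gathered}
\end{equation}
The function $R$ is a polynomial. The map $G$ is invertible, with Jacobian
determinant $(-1)^{m+1}=1$, and $G(z^*)=(0,1,0)$.

Let $\cB'$ be a small ball about $z^*$. Then $\cB$ and $\cB'$ are disjoint, and
so are $L(\cB)$ and $G(\cB')$. By the disc theorem~\cite[Ch.~8]{Hirsch}, there
is a diffeomorphism $f$ of $\R^D$ that equals $L$ near $\cB$ and $G$ near
$\cB'$, and is joined to the identity by a compactly supported isotopy. The
orbit of $z^*$ is homoclinic to the origin.

A network will only approximate $f$. The next two lemmas show that the features
of $f$ that we need can nevertheless be recovered exactly. Put $K=2k+4$.

\subsection{Linearization}

We need Sternberg's theorem with control of the conjugacy, so we include its
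proof.

\begin{lemma}\label{lem:lin}
There is $r>K$ with the following property. Let $g$ be a $C^r$-small map
supported in $\cB$, whose derivatives of order less than $r$ vanish at $0$. Then
there is a $C^K$ map $h$ with $h\circ(L+g)=L\circ h$. On any fixed ball, $h$
depends continuously on $g$, and $\|h-\id\|_{C^K}=O(\|g\|_{C^r})$.
\end{lemma}

\begin{proof}
Write $T=L+g$, which is a diffeomorphism, and $z=(x,q)$ with $q=(y,v)$. Using a
smooth cut-off that is homogeneous of degree zero, split $g=g_1+g_2$, with $g_1$
supported in the cone $|x|\le2|q|$ and $g_2$ in the cone $|q|\le2|x|$. For
$i\le K$, the derivatives of order $i$ of $g_1$ and $g_2$ are
$O(\|g\|_{C^r}|z|^{r-i})$. Define
\[
h=\id+\sum_{j\ge0}L^{-j-1}\,g_1\circ T^j-\sum_{j\ge1}L^{j-1}\,g_2\circ T^{-j}.
\]
If the series converge, shifting their indices gives $h\circ T=L\circ h$.

Since $|g(z)|\le O(\|g\|_{C^1})|z|$, the first cone is backward invariant under
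$T$, and inside it $T$ multiplies $|q|$ by at most $2/3$. Hence
$|T^jz|\le2(2/3)^j|z|$ whenever $T^jz$ lies in the support of $g_1$. The same
argument applies to $T^{-j}$ and $g_2$.

The norms of $L^{\pm j}$, and the derivatives of $T^{\pm j}$ of orders $1$ to
$K$, grow at most exponentially in $j$, at a rate depending only on $L$ and $K$.
So there is $\Lambda=\Lambda(L,K)$ such that, on a fixed ball, the $j$-th terms
have $C^K$ norm
\[
O\bigl(\|g\|_{C^r}\,\Lambda^j\,(2/3)^{j(r-K)}\bigr).
\]
For large $r$ the series converge in $C^K$, uniformly in $g$. Each term is
continuous in $g$.
\end{proof}

\subsection{Exact tuning}

Let $a=(Q,Q')$, where $Q$ is a polynomial map of degree less than $r$, and $Q'$
is a polynomial map in $z-z^*$ of degree less than $K$. Adding cut-off copies of
$Q$ and $Q'$ to $f$ gives maps $f_a$ with
\[
f_a=L+Q\ \text{ on }\cB,\qquad f_a=G+Q'\ \text{ on }\cB'.
\]
For $a$ in a small closed ball $|a|\le a_0$ these are diffeomorphisms. They are
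joined to the identity by isotopies that depend smoothly on $a$ and are
supported in a common ball.

\begin{lemma}\label{lem:tune}
Let $\delta$ be sufficiently small. Suppose that $a\mapsto\tilde f_a$ is
continuous into $C^r(\cB\cup\cB')$, and that
$\|\tilde f_a-f_a\|_{C^r}\le\delta$ for $|a|\le a_0$. Then there are a parameter
$a$ and a change of coordinates $h$, with $\|h-\id\|_{C^K}=O(\delta)$, such that
$\hat f=h\circ\tilde f_a\circ h^{-1}$ satisfies
\begin{equation}\label{eq:tuned}
\hat f=L\ \text{ on }0.8\,\cB,\qquad
|\hat f(z)-G(z)|\le C_1|z-z^*|^K\ \text{ near }z^*.
\end{equation}
The constant $C_1$ and the neighbourhood of $z^*$ do not depend on $\delta$.
\end{lemma}

\begin{proof}
Let $T_a$ be the Taylor polynomial of degree $r-1$ of $\tilde f_a$ at $0$. Let
$g_a$ be the product of $\tilde f_a-T_a$ with a fixed cut-off, supported in
$\cB$ and equal to $1$ on $0.9\,\cB$. On $\cB$ the map $f_a$ is a polynomial of
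degree less than $r$, so $\|g_a\|_{C^r}=O(\delta)$. Lemma~\ref{lem:lin} applies
to $g_a$ and gives a map $h_a$.

Let $T'_a$ be the Taylor polynomial of degree $K-1$ of
$h_a\circ\tilde f_a\circ h_a^{-1}-G$ at $z^*$. The map
\[
\mathcal E(a)=(T_a-L,\ T'_a)
\]
is continuous, and $\mathcal E(a)=a+O(\delta)$. So $a\mapsto a-\mathcal E(a)$
sends the ball $|a|\le a_0$ into itself. By Brouwer's theorem,
$\mathcal E(a)=0$ for some $a$.

For this $a$ we have $\tilde f_a=L+g_a$ on $0.9\,\cB$, which gives the first
claim. The second is Taylor's theorem, since the $C^K$ norm of $\hat f$ near
$z^*$ is bounded independently of $\delta$.
\end{proof}

\subsection{The returns}

Fix $c\in(0,1/10)$ so small that the estimate in \eqref{eq:tuned} holds for
$|z-z^*|\le c$ and that $C_1c^{K-k}\le1/(8\lambda)$. Write $x_o$ for the last
coordinate of $x$. With $\eta=2^{-n}$, call $z$ an \emph{$n$-visit with content}
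$X$ if
\[
x=x^*+\eta X,\qquad|y-\eta|\le\eta^{k+2},\qquad|v|\le\eta^{k+2}.
\]

\begin{lemma}\label{lem:return}
Let $\hat f$ satisfy \eqref{eq:tuned}, and let $S_0$ be sufficiently large.
Start $\hat f$ at an $n_0$-visit with content within $2^{-n_0}$ of $X_w$.
\begin{enumerate}
\item[(a)] For each $t$ up to the halting time, the orbit makes an $n(t)$-visit
within $O((S+t)^4)$ iterations. Its content is as in Lemma~\ref{lem:poly}(a,b),
with $|o|\le1/2$.
\item[(b)] If $\cM$ does not halt, then $|x_o|\le2^{-n_0}$ along the whole
orbit.
\item[(c)] If $\cM$ accepts after $T$ steps, then $x_o$ reaches $c$ within
$O((S+T)^4)$ iterations, and $x_o\ge-2^{-n_0}$ until then. If it rejects, the
same holds for $-x_o$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider an $n$-visit $z$ with $|X|\le\eta^{-1/2}$. Then
$|z-z^*|^K\le\eta^{k+2}$, so \eqref{eq:G} and \eqref{eq:tuned} give
\[
\hat f(z)=\bigl(R(\eta X,\eta)+O(\eta^{k+2}),\ \ 1+O(\eta^{k+2}),\ \
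O(\eta^{1/2})\bigr).
\]
Apply $L^{n+1}$. Since $\lambda^n\eta^{k-1}=1$, the three components become
\[
x^*+\frac\eta2\bigl(P(X)+O(\eta^2)\bigr),\qquad
\frac\eta2+O(\eta^{k+3}),\qquad
\Bigl(\frac\eta2\Bigr)^{k+2}O(\eta^{1/2}).
\]
For large $n$ this is an $(n+1)$-visit whose content is within $2^{-n}$ of
$P(X)$. Thus Lemma~\ref{lem:poly} applies to the successive contents.

By Lemma~\ref{lem:poly}(a), the points $L^j\hat f(z)$ with $0\le j\le n$ lie in
$0.8\,\cB$ as long as $|x_o|<c$. There $\hat f=L$. So the true orbit makes the
next visit after $n+2$ iterations, unless $|x_o|$ reaches $c$ first. During this
passage $x_o$ has the sign of the new value of $o$, and
$|x_o|\le2^{-n-1}|o|$. With Lemma~\ref{lem:poly}, this proves (a) and (b).

Suppose now that $\cM$ accepts. By Lemma~\ref{lem:poly}(c), at some
$n=O((S+T)^2)$ either $x_o$ has reached $c$, or there is an $n$-visit with
$\eta^{1/2}<x_o<c$. In the second case write $\xi=x_o$. All other coordinates of
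$z-z^*$ are $O(\eta)$. By the form of $P$, the $x$-part of $G(z)$ has last
coordinate $\xi^k/(2\lambda)+O(\eta^{k-1})$, and its other coordinates are
$O(\eta^{k-1})$.

Now $\eta^{k-1}=o(\xi^k)$ because $k\ge3$, and the remainder in \eqref{eq:tuned}
is at most $\xi^k/(8\lambda)$. Hence $\hat f(z)$ lies in $0.8\,\cB$, and its
coordinate $x_o$ is positive and is the largest coordinate of $x$ in absolute
value. Under $L$ it reaches $c$ within $O(n)$ iterations, before the orbit can
leave $0.8\,\cB$. Rejection is symmetric.
\end{proof}

\section{Homoclinic orbits to spiking networks}\label{sec:net}

\subsection{Network architecture and neural dynamics}

The \emph{beat map} of a network advances the state of the neurons other than
the pacemakers from one beat to the next. It remains to approximate the family
$f_a$ by beat maps.

\begin{lemma}\label{lem:net}
Assume (H1)--(H3) and let $\delta>0$. For all sufficiently large $N$ there is a
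family of networks, indexed by $|a|\le a_0$, with the following properties.
\begin{enumerate}
\item[(a)] Their size is independent of $N$, and $W_{ij},I_i=O(1/N)$.
\item[(b)] The beat map has an invariant $C^r$ torus with property (F2). This
torus is a graph over the phases of $D$ of the neurons.
\item[(c)] In fixed rescaled coordinates on these $D$ phases, the restriction
$\tilde f_a$ of the beat map to the torus satisfies the hypotheses of
Lemma~\ref{lem:tune}.
\end{enumerate}
\end{lemma}

We first build the family in the phase model
\begin{equation}\label{eq:phase}
\dot\varphi_i=\beta_i+\sum_jw_{ij}H(\varphi_j-\varphi_i),\qquad
w_{ij}\ge0,\quad\beta_i\in\R,
\end{equation}
and then return to \eqref{eq:net}. The \emph{slow} neurons are the two
pacemakers, with $\varphi_{\rm I}=0$ and $\dot\varphi_{\rm II}=1$, and $D$
\emph{state} neurons $\varphi_1,\dots,\varphi_D$. All other neurons are
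\emph{fast}: their equations carry a large factor $\Gamma$. By (H2), fix
$p\ge1$ such that the $p$-th harmonic of $H$ is nonzero, and write
$\phi_j=2\pi p\,\varphi_j$.

\subsubsection{Relay neurons}

Since $H$ is periodic and not constant, $H'>0$ on some interval. For $\chi$ in
this interval, the neuron
\[
\dot\varphi=\Gamma\bigl(H(\varphi_j-\varphi)-H(\chi)\bigr)
\]
has the stable equilibrium $\varphi=\varphi_j-\chi$. Finite sums of numbers from
an interval cover $\R/\Z$. A chain of such relays therefore reproduces
$\varphi_j$ with any prescribed offset.

Give neuron $j$ relays at the offsets $l/q$, for $0\le l<q$. Connect them to
neuron $i$ with the nonnegative weights
$q^{-1}\bigl(|d|+\mathrm{Re}(d\,e^{2\pi ipl/q})\bigr)$, where $d\in\mathbb C$.
With the relays at equilibrium, the input to neuron $i$ is a Riemann sum. As
$q\to\infty$ it converges, with all derivatives, to a constant plus
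\begin{equation}\label{eq:sine}
\mathrm{Im}\bigl(d'e^{i(\phi_j-\phi_i)}\bigr).
\end{equation}
Here $d\mapsto d'$ is an invertible real-linear map, by the choice of $p$. The
constant is cancelled by $\beta_i$. So every coupling \eqref{eq:sine} is
available to any accuracy, with weights that are continuous in $d'$.

\subsubsection{Hidden neurons}

Let $l$ range over the state neurons and the second pacemaker. For complex
numbers $c_l$ with $\sum|c_l|<1$, put $U=1+\sum_lc_le^{i\phi_l}$. The term $1$
is supplied by the first pacemaker. Using couplings \eqref{eq:sine}, build a
hidden neuron
\[
\dot\varphi=\Gamma\,\mathrm{Im}(Ue^{-i\phi}).
\]
Since $\mathrm{Re}\,U>0$, it has a stable equilibrium that is a smooth function
of the slow phases, and there $e^{i\phi}=U/|U|$.

The functions $U/|U|$ span a dense complex subspace of the $C^r$ functions of
the angles $\phi_l$. To see this, expand $U/|U|=U^{1/2}\,\overline U^{-1/2}$ in
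powers of the $c_l$ and $\bar c_l$. Every coefficient is a derivative at $0$
with respect to these parameters, so it lies in the closed span. None of the
binomial coefficients $\binom{\pm1/2}{j}$ vanishes. Hence the coefficient of
$\prod_lc_l^{\,i_l}\bar c_l^{\,j_l}$ is a nonzero multiple of
$\exp\bigl(i\sum_l(i_l-j_l)\phi_l\bigr)$, and all trigonometric polynomials are
obtained.

\subsubsection{State neurons}

Couple the hidden neurons to each state neuron $l$ by \eqref{eq:sine}. With the
fast neurons at equilibrium, the state neurons obey
\[
\dot\varphi_l=\mathrm{Im}\Bigl(e^{-i\phi_l}\sum_{\text{hidden}}d'\,U/|U|\Bigr).
\]
Choosing the sum close to $ie^{i\phi_l}Y_l$, we approximate in $C^r$ any smooth
vector field $Y(\varphi_1,\dots,\varphi_D,\varphi_{\rm II})$ that is
$1/p$-periodic in each variable.

For a compact continuous family $Y_a$, one finite set of hidden neurons
suffices, with coefficients continuous in $a$. Indeed, approximate finitely many
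members of the family and interpolate with a partition of unity in $a$.

We now choose $Y_a$. Rescale $\R^D$ by a homothety and a translation, so that
the isotopies defining the $f_a$ are supported in a small ball $\mathcal Q$
inside the cube $(0,1/p)^D$. Choose $\mathcal Q$ and a diffeomorphism
$\mathcal R$, isotopic to the identity with support in the cube, such that the
balls $\mathcal R^j\mathcal Q$ for $0\le j<p$ are disjoint and
$\mathcal R^p=\id$ on $\mathcal Q$. A cut-off rotation by $2\pi/p$ will do. Then
$(\mathcal R\circ f_a)^p=f_a$ on $\mathcal Q$.

Run an isotopy from the identity to $\mathcal R\circ f_a$ in time $1/p$,
stationary near its ends. Extend its velocity field periodically to obtain
$Y_a$. The time-one map of $Y_a$, started at $\varphi_{\rm II}=0$, equals $f_a$
on $\mathcal Q$.

\subsubsection{Passage to the full equations}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
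Choose first the hidden neurons, then $q$, then $\Gamma$, and finally $N$.

The fast neurons form a feedforward network, ordered as relays of slow neurons,
hidden neurons, and relays of hidden neurons. For large $q$, the implicit
function theorem gives an equilibrium of this network that is $C^r$-close, as a
function of the slow phases, to the one described above. Its Jacobian is
triangular with negative diagonal. By (F3), for large $\Gamma$ the system
\eqref{eq:phase} has an $r$-attracting invariant graph over the slow phases, on
which the vector field is as close to $Y_a$ as we wish.

Let $\Psi_a$ be the time-one map of \eqref{eq:phase} on the set
$\varphi_{\rm I}=\varphi_{\rm II}=0$. It thus has an $r$-attracting torus, a
graph over the state phases, on which it is within $\delta/2$ of $f_a$ in the
rescaled coordinates. All of this is uniform and continuous in $a$.

Now put $W_{ij}=w_{ij}/N$ and $I_i=\beta_i/(\zeta N)$ in \eqref{eq:net}. For the
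second pacemaker, choose instead the current that gives frequency exactly
$1+1/N$. By (H3) this current exists and equals $(1+o(1))/(\zeta N)$.

The uncoupled network has the invariant torus $\gamma\times\dots\times\gamma$,
which is attracting to every order. By (F1) it persists for large $N$, as a
graph over the phases $\theta_i=\theta(u_i)$. On the perturbed torus the
pacemakers lie on their own cycles, and
\[
\dot\theta_i=1+\frac1N\Bigl(Z(\theta_i)\cdot\Bigl[\frac{\beta_i}{\zeta}\mathbf e
+\sum_jw_{ij}\,s(\gamma(\theta_j))\,J(\gamma(\theta_i))\Bigr]+o(1)\Bigr),
\]
where $o(1)$ tends to zero in $C^r$ as $N\to\infty$, uniformly in $a$.

Integrating over one time unit shows that the time-one map is
$\id+N^{-1}(\Omega+o(1))$ in $C^r$, where $\Omega$ is the vector field
\eqref{eq:phase}. This is a consistent one-step scheme for \eqref{eq:phase}, and
its derivatives are consistent schemes for the variational equations. So its
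$N$-th iterate converges in $C^r$ to the time-one map of $\Omega$.

That iterate preserves the subtorus on which both pacemakers have phase zero,
and there it is the beat map. Thus on this subtorus the beat map tends to
$\Psi_a$ in $C^r$. A second use of (F1) gives the required $D$-dimensional torus
and the maps $\tilde f_a$, continuous in $a$. Property (F2) follows by applying
it to the two tori in turn. A companion has the same pacemaker states, because
two orbits on a cycle that approach each other coincide.
\end{proof}

\subsection{NDA-simulating spiking network}

\begin{proof}[Proof of the Theorem]
The machine determines $P$, $f_a$, $r$ and $c$. Choose $\delta$ so small that
Lemma~\ref{lem:tune} applies and gives $|h-\id|\le c/10$. Take the networks of
Lemma~\ref{lem:net} for this $\delta$, and select the parameter $a$ by
Lemma~\ref{lem:tune}. On its invariant torus, in the coordinates $h$, the beat
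map of this network is a map $\hat f$ satisfying \eqref{eq:tuned}. Finally
choose $S_0$ large.

Composing $h^{-1}$ with the graph that defines the torus gives a $C^K$ map from
a neighbourhood of $z^*$ to the states of the network. Let $\iota$ be its Taylor
polynomial of degree $K-1$ at $z^*$. Put $\eta_0=2^{-n_0}$ and
\[
z_w=(x^*+\eta_0X_w,\ \eta_0,\ 0).
\]
This is a rational vector computable in polynomial time, and
$|z_w-z^*|=O(\eta_0)$.

By (F2), any state within $\eta_0^{k+3}$ of $\iota(z_w)$ has a companion on the
torus whose coordinates are $z_w+O(\eta_0^{k+3})$. The companion is an
$n_0$-visit to which Lemma~\ref{lem:return} applies. After $j$ beats, the true
state differs from that of the companion by $O(\varrho^j\eta_0^{k+3})$.

Statement (i) follows because the orbit stays near the invariant torus of the
flow.

For (ii), the $n$-visit takes place after at least $n_0(n-n_0)$ beats. For large
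$S_0$, the true state is then within $O(2^{-n(k+3)})$ of the companion. Replace
$h$ by its Taylor polynomial of degree $K-1$ at $h^{-1}(z^*)$, and evaluate
$(x-x^*)/y$. This fixed rational function of the phases returns the content of
the $n(t)$-visit with error $O(2^{-n(t)})$. Since $n(t)\ge(S+t)^2-1$, this error
is negligible against $B^{-\ell-3}$. Lemma~\ref{lem:return}(a) now gives (ii).

For (iii), take the state neuron that corresponds to $x_o$, and the arc on which
its rescaled phase has absolute value less than $c/2$. At every beat considered
in Lemma~\ref{lem:return}(b,c), this rescaled phase is within $c/5$ of the
coordinate $x_o$ of the companion. Those two statements therefore give (iii).
\end{proof}

\section{Discussion}

We have shown that any neuron model satisfying (H1)--(H3) yields finite networks
that simulate Turing Machines with polynomial slowdown. Taking $\cM$ universal
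gives a single network in which it is undecidable, given $w$, whether the spike
of one neuron will ever leave a fixed window. The reversal potential is almost
unrestricted, so the network may be purely excitatory or purely inhibitory. Its
firing rates stay within $O(1/N)$ of the natural rate throughout the
computation.

The proof gives a precise form to the two mechanisms proposed in~\cite{CGDR}. A
slow passage through a bifurcation opens each gate of
Section~\ref{sec:poly}, and a metastable firing pattern, the saddle of
Section~\ref{sec:homo}, amplifies each result before it is used. The network
lingers near this pattern for one more beat at every return, and so gains the
precision that a growing tape requires. Sections~\ref{sec:poly}
and~\ref{sec:homo} make no reference to neurons. They apply to any class of
systems that approximates the family $f_a$ in $C^r$, continuously in $a$.

The theorem concerns the noiseless equations. The initial state has a tolerance,
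but the weights, the currents and the relative phase of the pacemakers must be
exact. The weights and currents are real numbers obtained from Brouwer's
theorem, and we give no bound on the number of neurons. Some idealization of
this kind is necessary, since persistent noise reduces bounded analog systems to
finite automata under mild conditions~\cite{MO}. It would be interesting to
lower the exponent four, and to learn how long a computation a given level of
channel noise permits.

\begin{thebibliography}{99}\small
\bibitem{SS} H.~T. Siegelmann and E.~D. Sontag. On the computational power of
neural nets. \emph{J. Comput. Syst. Sci.} 50, 1995.
\bibitem{CGDR} G.~S. Carmantini, P.~beim Graben, M.~Desroches and S.~Rodrigues.
Turing computation with recurrent artificial neural networks. arXiv:1511.01427,
2015.
\bibitem{Moore} C.~Moore. Unpredictability and undecidability in dynamical
systems. \emph{Phys. Rev. Lett.} 64, 1990.
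\bibitem{Maass} W.~Maass. Lower bounds for the computational power of networks
of spiking neurons. \emph{Neural Comput.} 8, 1996.
\bibitem{CT} J.~Cabessa and A.~Tchaptchet. Automata complete computation with
Hodgkin--Huxley neural networks composed of synfire rings. \emph{Neural
Networks} 126, 2020.
\bibitem{NT} F.~Schittler Neves and M.~Timme. Computation by switching in
complex networks of states. \emph{Phys. Rev. Lett.} 109, 2012.
\bibitem{KS} J.~Kilian and H.~T. Siegelmann. The dynamic universality of
sigmoidal neural networks. \emph{Inform. Comput.} 128, 1996.
\bibitem{GCB} D.~S. Gra\c{c}a, M.~L. Campagnolo and J.~Buescu. Computability
with polynomial differential equations. \emph{Adv. Appl. Math.} 40, 2008.
\bibitem{CMP} R.~Cardona, E.~Miranda and D.~Peralta-Salas. Turing universality
of the incompressible Euler equations and a conjecture of Moore. \emph{Int.
Math. Res. Not.}, 2022.
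\bibitem{CR} J.~Cotler and S.~Rezchikov. Computational dynamical systems.
arXiv:2409.12179, 2024.
\bibitem{CRu} J.~Cotler and J.~Rubinfien. Turing's equations are Turing
universal. arXiv:2612.19500, 2026.
\bibitem{Branicky} M.~S. Branicky. Universal computation and other capabilities
of hybrid and continuous dynamical systems. \emph{Theoret. Comput. Sci.} 138,
1995.
\bibitem{GST} S.~Gonchenko, D.~Turaev and L.~Shilnikov. Homoclinic tangencies of
arbitrarily high orders in conservative and dissipative two-dimensional maps.
\emph{Nonlinearity} 20, 2007.
\bibitem{CV} E.~Colli and E.~Vargas. Non-trivial wandering domains and
homoclinic bifurcations. \emph{Ergodic Theory Dynam. Systems} 21, 2001.
\bibitem{Sternberg} S.~Sternberg. On the structure of local homeomorphisms of
Euclidean $n$-space, II. \emph{Amer. J. Math.} 80, 1958.
\bibitem{HI} F.~C. Hoppensteadt and E.~M. Izhikevich. \emph{Weakly Connected
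Neural Networks}. Springer, 1997.
\bibitem{FN} K.~Funahashi and Y.~Nakamura. Approximation of dynamical systems by
continuous time recurrent neural networks. \emph{Neural Networks} 6, 1993.
\bibitem{HH} A.~L. Hodgkin and A.~F. Huxley. A quantitative description of
membrane current and its application to conduction and excitation in nerve.
\emph{J. Physiol.} 117, 1952.
\bibitem{DMS} A.~Destexhe, Z.~F. Mainen and T.~J. Sejnowski. Synthesis of models
for excitable membranes, synaptic transmission and neuromodulation using a
common kinetic formalism. \emph{J. Comput. Neurosci.} 1, 1994.
\bibitem{MR} E.~F. Mishchenko and N.~Kh. Rozov. \emph{Differential Equations
with Small Parameters and Relaxation Oscillations}. Plenum, 1980.
\bibitem{RM} J.~Rinzel and R.~N. Miller. Numerical calculation of stable and
unstable periodic solutions to the Hodgkin--Huxley equations. \emph{Math.
Biosci.} 49, 1980.
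\bibitem{Fenichel} N.~Fenichel. Geometric singular perturbation theory for
ordinary differential equations. \emph{J. Differential Equations} 31, 1979.
\bibitem{HPS} M.~W. Hirsch, C.~C. Pugh and M.~Shub. \emph{Invariant Manifolds}.
Lecture Notes in Mathematics 583, Springer, 1977.
\bibitem{Hirsch} M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem{MO} W.~Maass and P.~Orponen. On the effect of analog noise in
discrete-time analog computations. \emph{Neural Comput.} 10, 1998.
\end{thebibliography}

\end{document}
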